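# GENERALIZED GRADIENTS OF SOBOLEV FUNCTIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Clarke's generalized gradient $\partial f$ of a continuous function of class $W^{1,p}_{\rm loc}$ on $R^n$ is compared with its weak gradient $Df$. It is shown that $Df(x)\in\partial f(x)$ almost everywhere if $p>n-1$ or $n\le 2$. For every $p$, the same holds at almost all points where $\partial f(x)$ is nonempty and contains no affine subspace of dimension at least $\max\{p,2\}$. Both statements are sharp. For $n\ge3$, a continuous function of class $W^{1,n-1}_{\rm loc}$ is constructed for which $\partial f(x)$ and $-\partial(-f)(x)$ are disjoint hyperplanes at every point, while $Df(x)$ lies almost everywhere on a third hyperplane parallel to them. For another function of this class, $\partial f$ is empty outside countably many segments. The results are applied to viscosity solutions and to flow-invariant epigraphs.

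**Introduction.** Two objects in analysis go by the name of generalized gradient. One is Sobolev's weak gradient $Df$. The other is the convex set $\partial f(x)$ introduced by Clarke [2], first for Lipschitz functions and then, through normals to the epigraph, for lower semicontinuous ones. In the Lipschitz case $\partial f(x)$ is nonempty, equals $-\partial(-f)(x)$, and contains $Df(x)$ for almost every $x$. Clarke notes that the first two properties fail at the cusp of $-|x|^{1/2}$. We ask whether such failures are always exceptional. If a continuous function has a weak gradient, must $\partial f(x)$ contain it almost everywhere? Must $\partial f(x)$ at least meet $-\partial(-f)(x)$ somewhere?

The earlier results known to us assume more of $f$. If $Df\in L^p_{\rm loc}$ with $p>n$, then $f$ is differentiable almost everywhere [6, §6.2], and [2, (3.12)] answers both questions affirmatively. Rockafellar [11] proved $\partial(-f)=-\partial f$ for directionally Lipschitzian functions, and [5] recovers $\partial f$ from ordinary gradients when such functions are also stratifiable. The pathological Lipschitz functions of the literature (see [4]) have very large generalized gradients, but these still contain $Df$.

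We show that the critical exponent is $n-1$. Both answers are affirmative when $p>n-1$ or $n\le2$ (§1). Our main result (§2) is that for $n\ge3$ and $p=n-1$ the three objects $Df$, $\partial f$ and $-\partial(-f)$ can assign any three constant values to the derivative of one continuous function along one continuous vector field. In §3 we determine how small the domain of $\partial f$ can be for a continuous function. In §4 we find the exact range of $p$ in which continuous viscosity solutions must satisfy their equations almost everywhere, and in which flow-invariance of a continuous epigraph may be tested almost everywhere.

**1. Weak gradients.** Let $E$ be a closed subset of a Euclidean space, with distance function $d_E$. A vector $\nu$ is *perpendicular* to $E$ at $e$ if $e$ is a closest point of $E$ to $e+s\nu$ for some $s>0$. The normal cone $N_E(e)$ is the closed convex hull of the limits of perpendiculars at points tending to $e$, and the tangent cone $T_E(e)$ is its polar [2, (3.2), (3.6)].

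(1.1) DEFINITION. If $f$ is continuous and $E={\rm epi}(f)$, then
$$\partial f(x)=\{\zeta:(\zeta,-1)\in N_E(x,f(x))\}.$$

By [2, (3.7)], a vector $v$ belongs to $T_E(e)$ if and only if
$$\lim_{e'\to e,\ e'\in E}\ \liminf_{\delta\downarrow0}\ d_E(e'+\delta v)/\delta=0. \tag{1.2}$$
In that case [2, (3.8)] gives the stronger relation
$$d_E(e'+\delta v)/\delta\to0\quad\text{as } e'\to e\text{ in }E\text{ and }\delta\downarrow0. \tag{1.3}$$
Condition (1.2) is local and is preserved by $C^1$ diffeomorphisms. Hence (1.1) makes sense for functions on an open set $\Omega\subset R^n$. For the same reason $\partial f$ obeys the usual rules under a $C^1$ change of variables and under addition of a linear function.

We call $\zeta$ a *proximal subgradient* of $f$ at $x$ if $\zeta=\nabla\varphi(x)$ for a smooth $\varphi$ such that $f-\varphi$ has a local minimum at $x$. Then $(\zeta,-1)$ is perpendicular to the epigraph. A limit of proximal subgradients at points tending to $x$ is a *limiting subgradient* at $x$. Every limiting subgradient lies in $\partial f(x)$.

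We use two standard facts about $W^{1,p}$, $1\le p<\infty$ [6, Chapters 4 and 6]. First, if $f\in W^{1,p}_{\rm loc}$, then for almost every $x$ the functions
$$f_r(z)=[f(x+rz)-f(x)]/r-Df(x)\cdot z \tag{1.4}$$
tend to $0$ in $W^{1,p}$ of every ball as $r\downarrow0$. Second, if $p>m$ or $m\le1$, a continuous $W^{1,p}$ function $g$ on an $m$-dimensional ball or sphere of radius between $1$ and $2$ satisfies
$$\sup|g|\le C(m,p)\,\|g\|_{W^{1,p}}. \tag{1.5}$$

(1.6) THEOREM. *Let $f$ be continuous and of class $W^{1,p}_{\rm loc}$ on an open subset of $R^n$, where $1\le p<\infty$. The following hold for almost every $x$.*

(1) *If $\partial f(x)$ is nonempty and does not contain $Df(x)$, then it contains an affine subspace of dimension at least $\max\{p,2\}$.*

(2) *If $p>n-1$ or $n\le2$, then $Df(x)$ is a limiting subgradient of $f$ at $x$, and it belongs to both $\partial f(x)$ and $-\partial(-f)(x)$.*

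REMARK. The selection of spheres which proves (2) is a classical device; see Goffman and Ziemer [7]. The case in which $\partial f(x)$ is nonempty and contains no line is the directionally Lipschitzian case of [10], [11].

PROOF. Take a point at which the functions (1.4) tend to $0$. We may assume $x=0$, $f(0)=0$ and $Df(0)=0$.

We begin with (2). By Fubini's theorem and (1.5), there are radii $s_r\in(1,2)$ such that the maximum of $|f_r|$ on the sphere $|z|=s_r$ tends to $0$. Fix $\epsilon>0$. For small $r$, the function $f_r(z)+\epsilon|z|^2$ is positive on that sphere and vanishes at $0$, so it has a local minimum inside. Thus $f$ has a proximal subgradient of norm at most $4\epsilon$ at a point within $2r$ of $0$. It follows that $0$ is a limiting subgradient. The same argument applies to $-f$.

For (1), suppose that $C=\partial f(0)$ is nonempty and omits $0$. Let $L$ be the largest linear subspace with $C+L=C$, and put $m=\dim L$ and $P=L^\perp$. Let $\sigma$ be the support function of $C$, restricted to $P$. Since $C\cap P$ contains no line, the domain of $\sigma$ has interior points in $P$ [9, Corollary 13.4.2]. Since $0\notin C$, the function $\sigma$ is negative somewhere, and hence, by convexity, at an interior point of its domain. By continuity and homogeneity there is $v\in P$ such that $\sigma\le-1$ on
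$$W=\{w\in P:|w-v|\le2\}.$$

Let $E={\rm epi}(f)$. Normals to $E$ have nonpositive last coordinate and $C$ is nonempty, so $N_E(0)$ is the closed cone generated by $C\times\{-1\}$. Therefore $(w,-1)\in T_E(0)$ for $w\in W$. By (1.3) and the compactness of $W$,
$$d_E(e+\tau(w,-1))\le\tau/2$$
for all $w\in W$, all $e\in E$ near $0$, and all small $\tau>0$.

Let $r$ be small, and fix $w\in P$ with $|w-v|\le1$. Let $\pi$ be the orthogonal projection of $R^n\times R$ on $P$, and put $\tau_i=2^{-i}r$. Starting from $e_0=0$, we construct points $e_i\in E$ with
$$|\pi e_i-(r-\tau_i)w|\le\tau_i/2.$$
Given $e_i$, define $w_i$ by $\pi e_i+\tau_{i+1}w_i=(r-\tau_{i+1})w$. Then $|w_i-w|\le1$, so $w_i\in W$. We may therefore choose $e_{i+1}\in E$ within $\tau_{i+1}/2$ of $e_i+\tau_{i+1}(w_i,-1)$.

The points $e_i$ stay within $(|v|+4)r$ of $0$. They converge to a point $(r(w+z),\alpha)$ of $E$ with $z\in L$, $|z|\le1/2$ and $\alpha\le-r/2$. Thus $f_r(w+z)\le-1/2$.

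We have shown that $\sup|f_r|\ge1/2$ on the $m$-dimensional ball $\{w+z:z\in L,\ |z|\le1\}$ for every $w\in P$ with $|w-v|\le1$. If $m<p$ or $m\le1$, we may apply (1.5) on almost all these balls and integrate the $p$th power in $w$. This contradicts the convergence of $f_r$ to $0$. Hence $m\ge\max\{p,2\}$. Q.E.D.

**2. Three parallel hyperplanes.** In this section $n\ge3$ and $p=n-1$. We write $x=(t,y)$, with $0\le t\le1$ and $y\in R^{n-1}$. Functions have period $1$ in each coordinate of $y$, unless we say otherwise. They are thus defined on the compact space $Q=[0,1]\times(R^{n-1}/Z^{n-1})$, and $\|\cdot\|_p$ denotes the norm of $L^p(Q)$.

(2.1) THEOREM. *Let $n\ge3$, let $a,b,c$ be real numbers, and let $0<\epsilon\le1$. There exist a continuous function $f$ of class $W^{1,n-1}_{\rm loc}$ and a continuous vector field $X=(1,V)$ on $\Omega=(0,1)\times R^{n-1}$ such that*

(1) *$X(x)\cdot Df(x)=a$ for almost every $x$;*

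(2) *$\partial f(x)=\{\zeta:X(x)\cdot\zeta=b\}$ for every $x$;*

(3) *$-\partial(-f)(x)=\{\zeta:X(x)\cdot\zeta=c\}$ for every $x$.*

*Moreover $f$ and $V$ are periodic in $y$, $|V|\le\epsilon$, and $\|D(f-at)\|_{n-1}\le\epsilon$.*

REMARK. For $b=0$ and $c=1$, every point satisfies $0\in\partial f(x)$ and no point satisfies $0\in\partial(-f)(x)$. The proof also shows that all elements of $\partial f(x)$ and $\partial(-f)(x)$ are limiting subgradients, so the phenomenon does not come from taking convex hulls.

We shall cut into the graph of $at$ ever denser families of thin trenches of slope $b$, and raise on it thin ridges of slope $c$. The trenches determine $\partial f$ and the ridges determine $\partial(-f)$, while neither costs much in $W^{1,n-1}$. Thin disjoint tubes, and the removal of an error by rapid oscillation as in (2.7), are familiar in convex integration; compare the work of Modena and Székelyhidi [8] on the transport equation.

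Fix a smooth nonincreasing function $\omega$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. For $\rho>0$ put $\psi_\rho(r)=\omega(1+\lambda^{-1}\log(r/\rho))$ and $\psi_\rho(0)=1$. This function is nonincreasing, equals $1$ near $0$, and vanishes for $r\ge\rho$. Since $n\ge3$, we may and do choose $\lambda$ so large that
$$\int_0^\infty|\psi_\rho'(r)|^{n-1}r^{n-2}\,dr={\rm const}\cdot\lambda^{2-n}\le\rho. \tag{2.2}$$

(2.3) DEFINITION. An *$\epsilon$-solution* of $V$ is a Lipschitz curve $\gamma$ with $|\dot\gamma(s)-V(s,\gamma(s))|\le\epsilon$ almost everywhere. Given $f$, put
$$u_1=f-bt,\qquad u_2=ct-f.$$
The pair $(f,V)$ is *$(\epsilon,\eta)$-drained* if, for $k=1,2$ and every $x=(t,y)\in Q$, there is an $\epsilon$-solution $\gamma$ on $[0,1]$ with $\gamma(t)=y$ and
$$u_k(s,\gamma(s))\le u_k(x)+\eta\qquad(0\le s\le1).$$

(2.4) LEMMA. *Let $(f,V)$ be smooth and $(\epsilon,\eta)$-drained, with $|V|\le1$ and $\epsilon\le1$. Let $S\subset Q$ be a compact set which lies in finitely many slices $t={\rm const}$ and has $(n-1)$-dimensional measure $0$. If $0<\delta\le\epsilon$, there is a smooth $(4\delta,3\delta)$-drained pair $(f',V')$ such that $f'=f$ on $S$ and*
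$$|V'-V|\le7\epsilon,\quad |f'-f|\le\eta+2\delta,\quad\|V'-V\|_p\le\delta,\quad\|\nabla(f'-f)\|_p\le\delta.$$

PROOF. *Step 1: the curves.* Choose $h=1/N$ so small that $u_1$, $u_2$ and $V$ vary by at most $\delta$ between points at distance at most $40h$. For $0\le m\le N$ put $t_m=mh$ and $J_m=\{s\in[0,1]:|s-t_m|\le h/4\}$. Take a smooth partition of unity $\{\phi_m\}$ on $[0,1]$ such that $\phi_m=1$ on $J_m$, $\phi_m(s)=0$ for $|s-t_m|\ge3h/4$, and $|\phi_m'|\le3/h$.

In each slice $t=t_m$ choose a finite $(\delta h/8)$-dense set. List all the chosen points twice, as $\{x_i:i\in I_1\}$ and as $\{x_i:i\in I_2\}$, with $I_1$ and $I_2$ disjoint. For $i\in I_k$ let $\beta_i$ be the curve which (2.3) provides for $u_k$ and $x_i$. Put
$$\ell_{im}(s)=\beta_i(t_m)+(s-t_m)V(t_m,\beta_i(t_m)),\qquad\gamma_i=w_i+\sum_m\phi_m\ell_{im}.$$
Here the $w_i$ are constant vectors with $|w_i|\le\delta h/8$, chosen in turn so that the graphs of the $\gamma_i$ in $Q$ miss $S$ and one another. Each choice has to avoid only a null set, because a smooth curve in $R^{n-1}$ has measure $0$.

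For $|s-t_m|\le h$ we have $|\ell_{im}(s)-\beta_i(s)|\le(\epsilon+\delta)|s-t_m|$. Hence $|\gamma_i-\beta_i|\le3h$, and $|\ell_{im}-\ell_{i,m+1}|\le(\epsilon+\delta)h$ on $[t_m,t_{m+1}]$. On that interval
$$\dot\gamma_i=\phi_m\dot\ell_{im}+\phi_{m+1}\dot\ell_{i,m+1}+\phi_m'(\ell_{im}-\ell_{i,m+1}).$$
It follows that
$$|\dot\gamma_i(s)-V(s,\gamma_i(s))|\le\begin{cases}\delta+3(\epsilon+\delta)\le7\epsilon&\text{for all }s,\\ \delta&\text{for }s\in\bigcup_mJ_m.\end{cases} \tag{2.5}$$

*Step 2: the new pair.* Let $d_i(s,y)$ be the distance in the torus from $y$ to $\gamma_i(s)$. We call the sets $\{d_i<r\}$ *tubes*. Define
$$V'(s,y)=V(s,y)+\sum_i\omega(d_i(s,y)/\rho_0)\,[\dot\gamma_i(s)-V(s,\gamma_i(s))].$$
We take $\rho_0<1/2$ so small that the tubes of radius $\rho_0$ miss $S$ and one another, and that $\|V'-V\|_p\le\delta$. Then $V'$ is smooth and each $\gamma_i$ is an exact solution of $V'$. By (2.5), $|V'-V|\le7\epsilon$ everywhere, and $|V'-V|\le\delta$ at times in $\bigcup J_m$.

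For $i\in I_k$ choose a smooth function $g_i\ge0$ on $[0,1]$ which is within $\delta$ of
$$\max\{0,\ u_k(s,\gamma_i(s))-u_k(x_i)\}.$$
Since $|\gamma_i-\beta_i|\le3h$, we have $g_i\le\eta+2\delta$.

Next choose $\rho_1<\min\{\rho_0,\delta h\}$ so that $|V'-\dot\gamma_i|\le\delta$ where $d_i\le\rho_1$, and so that each $g_i$ varies by at most $\delta$ on intervals of length $\rho_1/\delta$. A *radial motion* is a curve $\gamma_i(s)+r(s)\theta$, where $\theta$ is a fixed unit vector and $r$ is affine, with slope $\pm\delta$ and values in $[0,\rho_1]$. It is a $2\delta$-solution of $V'$, and it lasts at most $\rho_1/\delta<h$.

For $\rho<\rho_1$, still to be chosen, put
$$A_k=\sum_{i\in I_k}g_i\,\psi_\rho(d_i),\qquad f'=f-A_1+A_2.$$
Then $f'$ is smooth, $f'=f$ on $S$, and $|f'-f|\le\eta+2\delta$. By (2.2), $\|\nabla(f'-f)\|_p\to0$ as $\rho\to0$.

It remains to show that $(f',V')$ is $(4\delta,3\delta)$-drained for all small $\rho$. The functions associated with $f'$ are $u_1-A_1+A_2$ and $u_2-A_2+A_1$. The construction is symmetric in the two indices and in the two directions of time, and a forward and a backward curve from one point can be joined. We therefore treat only
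$$u=u_1,\qquad u'=u-A_1+A_2,$$
in forward time. Let $\Sigma$ be the union of the graphs of the $\gamma_i$ with $i\in I_2$. The choice of $g_i$ gives
$$u'(s,\gamma_i(s))\le u(x_i)+\delta\qquad(i\in I_1,\ 0\le s\le1). \tag{2.6}$$

*Step 3: connecting curves.* Let $F$ be the union of the graphs of all exact solutions of $V'$ which pass through a point where $\min_{i\in I_2}d_i\ge\rho_1$. This set is compact. By uniqueness of solutions it misses $\Sigma$.

Consider a point $z=(t_m-h/4,y)$ of $F$, where $m\ge1$. Choose $i\in I_1$ with $x_i=(t_m,y_i)$ and $|y_i-y-hV(z)/4|\le\delta h/8$. Since $\gamma_i(t_m)=y_i+w_i$, the straight path from $z$ to $(t_m,\gamma_i(t_m))$ has velocity within $\delta$ of $V(z)$. Its time interval lies in $J_m$, so it is a $3\delta$-solution of $V'$. Its endpoints are not in $\Sigma$.

Add to this path the function $(s-t_m+h/4)(t_m-s)w$. The vectors $w$ for which the new path meets $\Sigma$ lie on countably many smooth curves. Hence a suitable small $w$ gives a path which misses $\Sigma$ and whose velocity differs from $V'$ by less than $4\delta$. A small affine correction moves its initial point to any nearby point of the same slice, and preserves these properties and the final point.

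By compactness, every point of $F$ with time $t_m-h/4$ is joined by a $4\delta$-solution of $V'$ to a point $(t_m,\gamma_i(t_m))$ lying within $h$ of $x_i$, with $i\in I_1$, and all these *connecting curves* keep a fixed positive distance from $\Sigma$. Neither they nor $F$ depend on $\rho$. For small $\rho$, therefore, $A_2$ vanishes on $F$ and on all connecting curves.

*Step 4: verification.* Fix $x=(t,y)$. We describe a forward $4\delta$-solution from $x$ along which $u'\le u'(x)+3\delta$. The curve is stopped whenever time $1$ is reached.

Suppose first that $A_1(x)>\delta$. Then $d_i(x)<\rho$ and $g_i(t)>\delta$ for some $i\in I_1$. Consequently
$$g_i(t)\le u(t,\gamma_i(t))-u(x_i)+\delta\le u(x)-u(x_i)+2\delta,$$
and so $u'(x)\ge u(x_i)-2\delta$. Move radially inward to $\gamma_i$, and then follow $\gamma_i$. During the radial motion $u\le u(x)+\delta$, $A_1\ge A_1(x)-\delta$ and $A_2=0$, so that $u'\le u'(x)+2\delta$. Afterwards (2.6) gives $u'\le u'(x)+3\delta$.

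Suppose now that $A_1(x)\le\delta$, so that $u'(x)\ge u(x)+A_2(x)-\delta$. If $d_l(x)<\rho_1$ for some $l\in I_2$, first move radially outward until $d_l=\rho_1$; during this motion $A_2\le A_2(x)+\delta$. We are now in $F$. Follow the exact solution of $V'$ until the first time of the form $t_m-h/4$, and then follow a connecting curve to some $\gamma_i$ with $i\in I_1$. On these two portions $A_2=0$.

These motions last less than $3h$ in all, at speed at most $12$. Thus the points visited, and also $x_i$, are within $40h$ of $x$. Along the way we have
$$u'\le u+A_2\le u(x)+A_2(x)+2\delta\le u'(x)+3\delta.$$
Finally follow $\gamma_i$, on which (2.6) gives $u'\le u(x)+2\delta\le u'(x)+3\delta$. Q.E.D.

The second lemma reduces the error in assertion (1) of the theorem. We write
$$G(f,V)=f_t+V\cdot\nabla_yf-a.$$

(2.7) LEMMA. *There is a constant $K=K(n)$ with the following property. Let $(f,V)$ be smooth, with $|V|\le1$ and $\|G(f,V)\|_p<\kappa$. For any $\epsilon,\delta>0$ there is a smooth pair $(f',V')$ with*
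$$|V'-V|\le\epsilon,\quad|f'-f|\le\delta,\quad\|\nabla(f'-f)\|_p\le2K\kappa/\epsilon,\quad\|G(f',V')\|_p<\kappa/4.$$

PROOF. The measure of $\{\phi\in[0,1]:|r+K\cos2\pi\phi|\le K^{1/2}\}$ tends to $0$ as $K\to\infty$, uniformly in $r$. We may thus fix $K$ so that
$$\int_0^1\left[1+(r+K\cos2\pi\phi)^2\right]^{-p}d\phi\le4^{-p}\quad\text{for all real }r. \tag{2.8}$$

Write $G=G(f,V)$, and choose a smooth $A>|G|$ with $\|A\|_p<\kappa$. Let $\theta(t,y)$ be the first coordinate, at time $0$, of the solution of $V$ in $R^{n-1}$ through $(t,y)$. The function $\theta$ is smooth and changes by integers under integer translations of $y$. It satisfies $\theta_t+V\cdot\nabla_y\theta=0$ and $\nabla_y\theta\ne0$. For a large integer $N$ put
$$f'=f+\frac{KA\sin(2\pi N\theta)}{2\pi N\epsilon\,|\nabla_y\theta|}.$$
Uniformly on $Q$, we have $f'-f=O(1/N)$ and
$$\nabla(f'-f)=\frac{KA}{\epsilon}\cos(2\pi N\theta)\frac{\nabla\theta}{|\nabla_y\theta|}+O(1/N).$$
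Since $|\nabla\theta|\le\sqrt2\,|\nabla_y\theta|$, both bounds on $f'-f$ hold for large $N$. We also have $G(f',V)=G+O(1/N)$.

Now set
$$\nu=\frac{\nabla_y\theta}{|\nabla_y\theta|},\qquad q=\frac{\epsilon}{A}\,\nu\cdot\nabla_yf',\qquad V'=V-\frac{\epsilon G}{A}\,\frac{q}{1+q^2}\,\nu.$$
Then $|V'-V|\le\epsilon$ and
$$G(f',V')=\frac{G}{1+q^2}+O(1/N),\qquad q=q_0+K\cos(2\pi N\theta)+O(1/N),$$
where $q_0=\epsilon A^{-1}\nu\cdot\nabla_yf$ does not depend on $N$. Because $\nabla\theta\ne0$, the phase $N\theta$ becomes equidistributed modulo $1$. By (2.8), $\limsup_{N\to\infty}\|G(f',V')\|_p\le\|G\|_p/4<\kappa/4$. Q.E.D.

PROOF OF (2.1). A *pit of order $j$* for a function $g$ consists of a center $(t,y)$, with $0<t<1$, and a radius $r<1/j$, such that
$$g(t,y')>g(t,y)+jr\quad\text{whenever }|y'-y|=r. \tag{2.9}$$
The set of these points $(t,y')$ is the *rim* of the pit. If $g$ is smooth and $r$ is small, subtracting $r^{1/2}\omega(|x-z|/r)$ from $g$ creates a pit of order $j$ centered at $z$. This perturbation tends to $0$ with $r$, both uniformly and in $W^{1,p}$.

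Put
$$\epsilon_j=2^{-j}\epsilon/30,\qquad\eta_j=2^{-j}(1+|a-b|+|a-c|),\qquad\kappa_j=4^{-j}\kappa_0,$$
where $\kappa_0>0$ is so small that $2K\kappa_j/\epsilon_j\le2^{-j-2}\epsilon$. We construct smooth $(\epsilon_j,\eta_j)$-drained pairs $(f_j,V_j)$ with
$$\|G(f_j,V_j)\|_p<\kappa_j,\qquad|V_j|\le(1-2^{-j})\epsilon.$$
We start from $f_0=at$, $V_0=0$, and pass from $j$ to $j+1$ by three operations.

(a) Apply (2.7) with $\epsilon_j$ and $\kappa_j$. This makes $\|G\|_p<\kappa_{j+1}$.

(b) Choose two disjoint finite $1/(j+1)$-dense subsets of $Q$ with times in $(0,1)$. Create pits of order $j+1$ for the current function at the points of the first set, and for its negative at the points of the second. Take the radii so small that $\|G\|_p<\kappa_{j+1}$ persists.

The uniform change of the function in (a) and (b) can be made as small as we like. We make it at most $\eta_j/2$, so that the resulting pair is $(2\epsilon_j,2\eta_j)$-drained. For each of the finitely many pits from earlier stages, we also make it less than $2^{-j-3}$ times the margin by which (2.9) held when that pit was created.

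(c) Apply (2.4), taking for $S$ the centers and rims of all pits created so far. For small $\delta$ the result $(f_{j+1},V_{j+1})$ is $(\epsilon_{j+1},\eta_{j+1})$-drained. It still satisfies $\|G\|_p<\kappa_{j+1}$, by the two $L^p$ estimates in (2.4).

With the radii in (b) and the number $\delta$ in (c) small enough, we obtain
$$|V_{j+1}-V_j|\le15\epsilon_j=2^{-j-1}\epsilon,\qquad|f_{j+1}-f_j|\le4\eta_j,\qquad\|\nabla(f_{j+1}-f_j)\|_p\le2^{-j-1}\epsilon.$$
Hence $V_j\to V$ uniformly, and $f_j\to f$ uniformly and in $W^{1,p}$. The bounds stated in the theorem hold, and (1) follows from $\kappa_j\to0$. Every pit remains a pit of $f$ or of $-f$ respectively, since (c) does not alter the values on $S$.

Fix $x=(t,y)\in\Omega$, and apply the Arzelà–Ascoli theorem to the curves which (2.3) provides for the pairs $(f_j,V_j)$. We obtain an exact $C^1$ solution $\gamma$ of $V$ with $\gamma(t)=y$ and
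$$f(s,\gamma(s))\le f(x)+b(s-t)\qquad(0\le s\le1).$$
Let $E={\rm epi}(f)$. It follows that for every $(x,\alpha)\in E$,
$$d_E\big((x,\alpha)\pm\delta(X(x),b)\big)=o(\delta).$$
Since $X$ is continuous, (1.2) shows that both vectors $\pm(X(x),b)$ are tangent to $E$ at $(x,f(x))$. Therefore
$$X(x)\cdot\zeta=b\quad\text{for all }x\in\Omega\text{ and }\zeta\in\partial f(x). \tag{2.10}$$

For the opposite inclusion fix $\xi\in R^{n-1}$. Given $j\ge|\xi|$, take a pit of order $j$ for $f$ whose center $(t_0,y_0)$ is within $1/j$ of $x$, and let $r$ be its radius. Consider
$$f(s,y')-\xi\cdot y'+\lambda(s-t_0)^2$$
on the cylinder $|s-t_0|\le\tau$, $|y'-y_0|\le r$. If $\tau<1/j$ is small, (2.9) shows that this function is larger on the lateral boundary than at the center. If $\lambda$ is then large, the same is true on the two ends. So there is an interior minimum $x_j$, at which $f$ has a proximal subgradient with $y$-component $\xi$. By (2.10) this subgradient is $(b-V(x_j)\cdot\xi,\ \xi)$. Since $x_j\to x$, the vector $(b-V(x)\cdot\xi,\ \xi)$ is a limiting subgradient at $x$.

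This proves (2). The same argument, with $-f$ and $-c$ in place of $f$ and $b$, proves (3). Q.E.D.

The dimension in (1.6)(1) is therefore the best possible whenever $n\ge3$ and $p\le n-1$:

(2.11) COROLLARY. *Let $m$ be an integer with $2\le m\le n-1$. There is a continuous $f\in W^{1,m}_{\rm loc}(R^n)$ such that $\partial f(x)$ and $-\partial(-f)(x)$ are disjoint $m$-dimensional affine subspaces for every $x$, and neither contains $Df(x)$ for almost every $x$.*

PROOF. Apply (2.1) in dimension $m+1$ with distinct $a,b,c$, and transfer the function to $R^{m+1}$ by a diffeomorphism. Then regard it as a function on $R^n$ which does not depend on the remaining variables. This last operation only appends zeros to the perpendiculars to the epigraph and to the weak gradient. Q.E.D.

**3. Empty generalized gradients.** We now show that the nonemptiness assumed in (1.6)(1) can fail almost everywhere. Single points are counted as segments.

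(3.1) THEOREM. *Let $n\ge2$. There exist a continuous function $f:R^n\to R$ and a countable union $\Gamma$ of segments, on each of which $f$ is Lipschitz, such that for every $x\notin\Gamma$ the vector $(0,-1)$ is tangent to ${\rm epi}(f)$ at $(x,f(x))$ and $\partial f(x)$ is empty. If $n\ge3$, then $f$ may be taken in $W^{1,n-1}_{\rm loc}$.*

PROOF. We construct closed $Z^n$-periodic sets $\Gamma_0\subset\Gamma_1\subset\cdots$, each consisting of finitely many segments and their integer translates. Their distance functions $d_j$ will satisfy $d_j\le h_j$. We also construct Lipschitz functions
$$\phi_j=M_j\,[\,h_j-(h_j-d_j)\,\psi_j(d_{j+1})\,], \tag{3.2}$$
where $\psi_j$ is smooth and nonincreasing, with values in $[0,1]$ and $\psi_j(0)=1$.

Begin with $\Gamma_0=Z^n$, $M_0=1$ and $h_0=n$. At step $j\ge1$ the functions $\phi_0,\dots,\phi_{j-2}$ are known. Let $L_j$ be a Lipschitz constant for their sum, with $L_1=0$, and put
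$$M_j=j+M_{j-1}+L_j,\qquad h_j=2^{-j}/M_j.$$
Take an $h_j$-dense lattice containing $Z^n$. Join each of its points, in a periodic manner, to a closest point of $\Gamma_{j-1}$, and add these segments to $\Gamma_{j-1}$ to form $\Gamma_j$.

Now choose $\psi_{j-1}$, which determines $\phi_{j-1}$. If $n=2$, take $\psi_{j-1}=\omega$. If $n\ge3$, take the function $\psi_\rho$ of (2.2), with $\rho$ so small that $D\phi_{j-1}$ has $L^{n-1}$ norm at most $2^{-j}$ on the unit cube. This is possible because
$$|D\phi_{j-1}|\le M_{j-1}\big(\psi_\rho(d_j)+h_{j-1}|\psi_\rho'(d_j)|\big),$$
and at each point of the cube $d_j$ is the distance to one of finitely many segments.

We have $M_jd_j\le\phi_j\le M_jh_j$, with equality on the left on $\Gamma_{j+1}$. In particular $\phi_j=0$ on $\Gamma_j$. Hence $f=\sum\phi_j$ is continuous, is Lipschitz on each $\Gamma_j$, and belongs to $W^{1,n-1}_{\rm loc}$ if $n\ge3$. Put $\Gamma=\bigcup\Gamma_j$.

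Let $j\ge1$, and suppose that $x'\in\Gamma_{j+1}$ and $d_j(x')=d_j(x)-|x-x'|$. We compare the terms of $f$ at $x'$ and $x$. For $i>j$ we have $\phi_i(x')=0\le\phi_i(x)$. Next,
$$\phi_j(x')=M_jd_j(x')\le\phi_j(x)-M_j|x-x'|.$$
Since $\psi_{j-1}(d_j(x'))\ge\psi_{j-1}(d_j(x))$, formula (3.2) gives $\phi_{j-1}(x')\le\phi_{j-1}(x)+M_{j-1}|x-x'|$. The remaining terms change by at most $L_j|x-x'|$ in all. Adding, we find
$$f(x')\le f(x)-j|x-x'|. \tag{3.3}$$

It follows that if $k\ge1$ and $x\notin\Gamma_k$, there are points $x'\ne x$ arbitrarily near $x$ with $f(x')\le f(x)-k|x-x'|$. Indeed, if $x\notin\Gamma$, take for $x'$ a closest point of $\Gamma_j$ with $j$ large. Otherwise $x\in\Gamma_{j+1}\setminus\Gamma_j$ for some $j\ge k$, and we move a little toward $\Gamma_j$ along an added segment containing $x$.

Let $E={\rm epi}(f)$. If $(x,\alpha)\in E$, $x\notin\Gamma_k$, and $\delta=k|x-x'|$ with $x'$ as above, then $(x',\alpha-\delta)\in E$. Therefore
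$$\liminf_{\delta\downarrow0}d_E\big((x,\alpha)+\delta(0,-1)\big)/\delta\le1/k.$$
Each $\Gamma_k$ is closed, so (1.2) shows that $(0,-1)\in T_E(x,f(x))$ whenever $x\notin\Gamma$. Every vector $(\zeta,-1)$ has inner product $1$ with this tangent, and so none is normal. Q.E.D.

The set $\Gamma$ has $\sigma$-finite length, where length means one-dimensional Hausdorff measure. It cannot be replaced by a set of locally finite length.

(3.4) PROPOSITION. *Let $f:R^n\to R$ be continuous, $n\ge2$. Then $\{x:\partial f(x)\ne\emptyset\}$ has infinite length in every nonempty open set $U$.*

PROOF. If the points at which $0$ is a proximal subgradient are dense in $U$, then $0\in\partial f(x)$ throughout $U$, and we are done. Otherwise some open cube in $U$ contains no such point. Let $B$ be a closed ball in this cube, with center $x_0$ and radius $r$.

Choose $M$ so that $Mr/2$ exceeds the oscillation of $f$ on $B$. Let $C$ be the closure of the set of points of $B$ at which $f$ has a proximal subgradient of norm at most $M$. Then $\partial f$ is nonempty on $C$. We claim that the compact set $\Lambda=\{|x-x_0|:x\in C\}$ has measure at least $r/2$.

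If not, there is a smooth function $\theta$ with $\theta(0)=0$, $\theta(r)\ge Mr/2$ and $0\le\theta'\le M$, whose derivative is supported in $(0,r)\setminus\Lambda$. The function $f(x)+\theta(|x-x_0|)$ attains its minimum over $B$ at an interior point $z$. There $f$ has a proximal subgradient of norm $\theta'(|z-x_0|)\le M$. Hence $z\in C$, and so this subgradient is $0$. This contradicts the choice of the cube.

Thus $C$ has length at least $r/2$. For small $r$ the cube contains at least a constant multiple of $r^{-n}$ disjoint balls of radius $r$. We conclude by letting $r\to0$. Q.E.D.

**4. Viscosity solutions and flow-invariant sets.** Our first application concerns first-order equations. Let $\Omega\subset R^n$ be open, and let $H$ be continuous on $\Omega\times R\times R^n$.

(4.1) DEFINITION. A continuous function $f$ is a *viscosity solution* of $H=0$ if $H(x,f(x),\zeta)\ge0$ whenever $\zeta$ is a proximal subgradient of $f$ at $x$, and $H(x,f(x),\zeta)\le0$ whenever $-\zeta$ is a proximal subgradient of $-f$ at $x$.

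Crandall and Lions [3] showed that such a function satisfies the equation wherever it is differentiable. It does so almost everywhere, therefore, if it belongs to $W^{1,p}_{\rm loc}$ with $p>n$. We can now give the exact range of exponents.

(4.2) THEOREM. (1) *If $p>n-1$ or $n\le2$, every viscosity solution of class $W^{1,p}_{\rm loc}$ satisfies $H(x,f(x),Df(x))=0$ almost everywhere.*

(2) *If $n\ge3$, there exist a bounded continuous $V$ on $(0,1)\times R^{n-1}$ and a viscosity solution $f\in W^{1,n-1}_{\rm loc}$ of*
$$f_t+V\cdot\nabla_yf=1$$
*whose weak derivatives satisfy $f_t+V\cdot\nabla_yf=0$ almost everywhere.*

PROOF. For (1), apply (1.6)(2) to $f$ and $-f$, and pass to the limit in the two inequalities of (4.1). For (2), take $a=0$ and $b=c=1$ in (2.1). Q.E.D.

REMARK. Failure on a set of positive measure does not require $H$ to depend on $x$. Take $\epsilon<1/2$ in the last construction. Since $|V|\le1$, the function $f$ is also a viscosity solution for $H(\tau,\xi)=\max\{0,|\tau-1|-|\xi|\}$. But $H(Df)>0$ where $|Df|<1/2$, and this set has positive measure.

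If instead $b=0$ and $c=1$, then $X\cdot\zeta=0$ for all proximal subgradients of $f$, and yet $f$ is not a viscosity solution of $X\cdot\nabla f=0$. Thus the one-sided characterization of solutions which Barron and Jensen [1] found for convex Hamiltonians does not extend to linear equations with merely continuous coefficients when $n\ge3$.

For the second application, recall that a closed set $E$ is *flow-invariant* for a Lipschitz vector field $Y$ if the forward flow of $Y$ maps $E$ into itself. By [2, (4.4)], this holds exactly when $Y$ is tangent to $E$ at every point. Since null sets may be ignored in computing the generalized gradient of a Lipschitz function [2, (1.11)], one may ask when they may be ignored here.

(4.3) THEOREM. (1) *Let $f\in W^{1,p}_{\rm loc}(R^n)$ be continuous, where $p>n-1$ or $n\le2$, and let $E={\rm epi}(f)$. Let $Y$ be a Lipschitz vector field on $R^{n+1}$ which is tangent to $E$ at $(x,f(x))$ for almost every $x\in R^n$. Then $E$ is flow-invariant for $Y$.*

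(2) *This is false for $n\ge3$ and $p=n-1$. It fails even for a constant field which is tangent to $E$ at all points outside countably many rectifiable arcs.*

PROOF. For (1), write $\bar x=(x,f(x))$. By (1.6)(2),
$$Y(\bar x)\cdot(Df(x),-1)\le0\quad\text{for almost every }x. \tag{4.4}$$
Let $\chi$ be the function equal to $1$ on $E$ and to $0$ elsewhere. Let $k_\epsilon\ge0$ be a mollifier supported in the ball of radius $\epsilon$, and put $\chi_\epsilon=\chi*k_\epsilon$. Then
$$\nabla\chi_\epsilon(z)=-\int k_\epsilon(z-\bar x)\,(Df(x),-1)\,dx.$$
This is the divergence theorem when $f$ is smooth, and it follows in general by approximating $f$ locally uniformly and in $W^{1,1}_{\rm loc}$. If $K$ is a Lipschitz constant for $Y$, then (4.4) gives $Y\cdot\nabla\chi_\epsilon\ge-g_\epsilon$, where
$$g_\epsilon(z)=K\epsilon\int k_\epsilon(z-\bar x)\,(1+|Df(x)|)\,dx.$$
The functions $g_\epsilon$ tend to $0$ in $L^1_{\rm loc}$.

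Let $\Phi_s$ be the flow of $Y$. For $s\ge0$ we have
$$\chi_\epsilon\circ\Phi_s\ge\chi_\epsilon-\int_0^sg_\epsilon\circ\Phi_\tau\,d\tau.$$
The maps $\Phi_\tau$ are uniformly bi-Lipschitz for $0\le\tau\le s$, so in the limit $\chi\circ\Phi_s\ge\chi$ almost everywhere. Thus $\Phi_s$ maps almost every point of $E$ into $E$. Since $E$ is the closure of its interior, $\Phi_s(E)\subset E$.

For (2), take the function of (3.1) and the field $Y=(0,-1)$. This field is tangent to $E$ except possibly on the part of the graph above $\Gamma$, which is a countable union of rectifiable arcs. Yet every trajectory which starts on the graph leaves $E$ at once. Q.E.D.
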